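# On the Stability of an Angular Speed Observer for Rigid Bodies: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The angular speed observer of Ferrante and Besançon is considered. They proved that, for bounded angular momentum and positive definite gains, one of which is an arbitrary continuous nonlinear map, the set of zero estimation error is globally pre-asymptotically stable. We give a short, self-contained proof under the same assumptions. Convergence follows by integrating one differential inequality, with no invariance principle, Barbalat lemma, or other stability theorem. The proof also gives convergence uniformly over bounded initial errors and carries over to torque-free rotation about a fixed axis. Under an additional sector condition on the nonlinear gain, convergence is exponential.

## I. Introduction

### A. Background

Recovering the angular speed of a rigid body from its attitude is a classical observer problem. Existing designs use quaternions [1], hybrid dynamics on $\mathrm{SO}(3)$ [2], or an embedding in a Euclidean space [3]. In [4], Ferrante and Besançon propose a Euclidean observer whose injection gain $\Gamma$ need only be continuous and positive definite. Their main result, [4, Theorem 1], is global pre-asymptotic stability of the set of zero error.

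The difficulty is that the natural Lyapunov function dissipates only through the attitude error. In [4], this is overcome with the invariance theory for differential inclusions in [5]. We are not aware of another published proof of that theorem, but two other routes are used for related observers. One is repeated application of Barbalat's lemma; see [6, Remark 2]. The other is a strict Lyapunov function, constructed for linear injection gains in [6], [7].

### B. Contributions and outline of the paper

The main contribution is an elementary proof of [4, Theorem 1] in full generality. We exhibit a cross term $W$ whose derivative *equals* the Lyapunov function $V$ wherever $V$ does not dissipate. Convergence then follows by differentiating $(t+L)V-W$ for a suitable constant $L$.

The ingredients have well-known origins. The function $V$ and its dissipation identity are from [4]. Auxiliary functions go back to Matrosov [8], and the closest general framework is the integral approach of Teel, Panteley, and Loría [9]. The compactness step below is standard in that literature. A similar cross term appears in Chang and Lee [7], and time-weighted energies are common in the study of convergence rates; see, e.g., [10]. What we add is the exact normalization of $W$ and its combination with the time weight, which remove the need for any general theorem.

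Section II recalls the observer. Section III proves the main theorem and derives an exponential bound under a sector condition. Section IV treats rotation about a fixed axis.

### C. Notation and Preliminaries

For matrices, $\langle A,B\rangle:=\operatorname{trace}(A^{\mathsf T}B)$. The symbol $|\cdot|$ denotes the Frobenius or Euclidean norm, $d(x,\mathcal A)$ the distance from $x$ to a set $\mathcal A$, and $\mathbb B$ the closed unit ball. For $a\in\mathbb R^3$, $[a]_\times$ is the skew matrix with $[a]_\times b=a\times b$, and $\operatorname{vec}([a]_\times):=a$. A map $\Gamma$ on square matrices is *positive definite* if $\Gamma(0)=0$ and $\langle E,\Gamma(E)\rangle>0$ for all $E\neq0$.

**Property 1.** *For $R\in\mathrm{SO}(3)$, $E\in\mathbb R^{3\times3}$, and $a,b\in\mathbb R^3$,*

$$\langle [a]_\times R,[b]_\times R\rangle=2a^{\mathsf T}b, \tag{1}$$

$$\langle E,[a]_\times R\rangle=a^{\mathsf T}\operatorname{vec}(ER^{\mathsf T}-RE^{\mathsf T}). \tag{2}$$

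*Proof.* Entrywise, $\langle[a]_\times,[b]_\times\rangle=2a^{\mathsf T}b$. Since $RR^{\mathsf T}=I$, this gives (1). The left side of (2) equals $\langle ER^{\mathsf T},[a]_\times\rangle$, to which only the skew part $\frac12(ER^{\mathsf T}-RE^{\mathsf T})$ contributes. The same entrywise identity gives (2). ∎

### D. Preliminaries on Constrained Differential Inclusions

Let $\mathcal X$ be closed. A *solution* to $\dot x\in F(x)$, $x\in\mathcal X$, is a locally absolutely continuous function $\phi$, defined on an interval of $[0,\infty)$ containing $0$, that starts in $\mathcal X$ and satisfies both relations almost everywhere. By continuity, $\phi$ lies in $\mathcal X$ at all times. It is *complete* if its domain is unbounded.

**Definition 1** ([4], [5]). A compact set $\mathcal A$ is *globally pre-asymptotically stable* (GpAS) if:

1. for each $\varepsilon>0$ there is $\delta>0$ such that solutions starting within $\delta$ of $\mathcal A$ remain within $\varepsilon$ of $\mathcal A$;
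2. all solutions are bounded, and $d(\phi(t),\mathcal A)\to0$ along complete ones.

## II. Problem Statement and Solution Outline

Let $R\in\mathrm{SO}(3)$ be the measured attitude, $q$ the angular momentum, $u$ the torque, and $J_0$ the symmetric positive definite inertia matrix. Write $P:=RJ_0^{-1}R^{\mathsf T}$, so that the angular speed is $Pq$. The body obeys $\dot R=[Pq]_\times R$, $\dot q=u$. The observer of [4] has state $(\widehat R,\hat q)\in\mathbb R^{3\times3}\times\mathbb R^3$, output $P\hat q$, and dynamics

$$\dot{\widehat R}=[P\hat q]_\times R+\Gamma(E),\qquad \dot{\hat q}=u+KP\operatorname{vec}(ER^{\mathsf T}-RE^{\mathsf T}),$$

where $E:=R-\widehat R$. With $z:=q-\hat q$ and $x:=(R,q,E,z,u)$, the model analyzed in [4] is

$$
\begin{aligned}
\dot R&=[Pq]_\times R,\qquad \dot q=u,\qquad \dot u\in M\mathbb B,\\
\dot E&=[Pz]_\times R-\Gamma(E),\\
\dot z&=-KP\operatorname{vec}(ER^{\mathsf T}-RE^{\mathsf T}),\\
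x&\in\mathcal X:=\mathrm{SO}(3)\times\mathcal K_q\times\mathbb R^{3\times3}\times\mathbb R^3\times\mathcal K_u .
\end{aligned}
\tag{3}
$$

Here $M>0$, the sets $\mathcal K_q,\mathcal K_u\subset\mathbb R^3$ are nonempty and compact, and $\Gamma$ is continuous. The set to be studied is

$$\mathcal A:=\{x\in\mathcal X: E=0,\ z=0\},$$

and $d(x,\mathcal A)^2=|E|^2+|z|^2$ on $\mathcal X$.

For a polynomial $f$ in $(R,E,z)$, let $\dot f$ denote its derivative computed from (3) by the chain rule. The equations for $R$, $E$, and $z$ are single valued and continuous. Hence $\dot f$ is a continuous function on $\mathcal X$, and $f(\phi(t))-f(\phi(0))=\int_0^t\dot f(\phi(s))\,ds$ along every solution.

The plan is to show that, up to an arbitrarily small error, $V$ is bounded above by the derivative of a bounded function. A nonnegative, nonincreasing quantity with this property must tend to zero.

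## III. Analysis of the Observer

### A. General positive definite gains

For symmetric positive definite $K$, define

$$V:=\tfrac12|E|^2+\tfrac12z^{\mathsf T}K^{-1}z,\qquad D:=\langle E,\Gamma(E)\rangle .$$

The first assertion below is [4, Theorem 1]. The second is the estimate through which we prove it.

**Theorem 1.** *Let $\Gamma$ be continuous and positive definite, and let $K$ be symmetric positive definite. Then $\mathcal A$ is GpAS for (3). Moreover, for all $r,\varepsilon>0$ there is $C\geq0$ such that every solution $\phi$ with $V(\phi(0))\le r$ satisfies*

$$V(\phi(t))\le\varepsilon+\frac Ct\qquad\text{for all } t\in\operatorname{dom}\phi,\ t>0. \tag{4}$$

*Proof.* By (2) and the symmetry of $P$,

$$\dot V=\langle E,[Pz]_\times R\rangle-D-z^{\mathsf T}P\operatorname{vec}(ER^{\mathsf T}-RE^{\mathsf T})=-D\le0 .$$

The function $V$ lies between two positive multiples of $d(\cdot,\mathcal A)^2$, and the sets $\mathcal X_r:=\{x\in\mathcal X:V\le r\}$ are compact. Hence $\mathcal A$ is stable and all solutions are bounded. It remains to prove (4), which gives $V\to0$ along complete solutions because $\varepsilon$ is arbitrary.

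Let

$$H:=\tfrac14\,[RJ_0R^{\mathsf T}K^{-1}z]_\times R,\qquad W:=\langle E,H\rangle .$$

Note that $RJ_0R^{\mathsf T}=P^{-1}$. Wherever $D=0$ we have $E=0$, so (1) gives

$$\dot W=\langle\dot E,H\rangle=\langle[Pz]_\times R,H\rangle=\tfrac12z^{\mathsf T}K^{-1}z=V. \tag{5}$$

Thus the continuous function $g:=V-\dot W$ vanishes wherever $D$ does. On the compact set $\{x\in\mathcal X_r:g\ge\varepsilon\}$, the ratio $g/D$ is therefore continuous and has an upper bound $L\ge0$. It follows that $g\le\varepsilon+LD$ on all of $\mathcal X_r$.

A solution starting in $\mathcal X_r$ stays there, so along it

$$\frac{d}{dt}\big[(t+L)V-W\big]=g-(t+L)D\le\varepsilon. \tag{6}$$

Integrating from $0$ to $t$ gives $(t+L)V(\phi(t))\le\varepsilon t+C$, with $C:=Lr+2\max_{\mathcal X_r}|W|$. This implies (4). ∎

**Remark 1.** The steps needed after $\dot V=-D$ can be compared directly.

- The proof in [4] checks the regularity conditions on the set-valued dynamics, invokes [5, Theorem 8.8 and Corollary 8.4], and identifies the weakly invariant sets through a kernel computation.
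- A proof by Barbalat's lemma would show that $D$ is uniformly continuous along a solution, apply the lemma, and deduce $E\to0$. It would then show that $\dot E$ is uniformly continuous, apply the lemma again, and invert $z\mapsto[Pz]_\times R$. It also needs the lemma itself, and it treats one solution at a time.
- The proof above uses the identity (5), the boundedness of continuous functions on compact sets, and one integration. The derivative of $W$ is computed only at $E=0$, and the constant in (4) is common to all solutions starting in $\mathcal X_r$.

**Remark 2.** The growing weight on $V$ in (6) is what accommodates a general $\Gamma$. For instance, take $\Gamma(E)=|E|^2E$. At $z=0$ and $E=[a]_\times R$, the derivative of $LV-W$ is $|a|^2-4L|a|^4$. This is positive for small $a\ne0$, so no constant $L$ makes $LV-W$ a Lyapunov function.

### B. Exponential convergence under a sector condition

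Exponential convergence is listed as a future direction in [4]. Under a sector condition, it follows from the same cross term with a constant weight, as in [7]. For linear gains, this is in line with the classical theory of skew-symmetric error systems [11].

**Proposition 1.** *In addition to the hypotheses of Theorem 1, suppose that for some $\gamma>0$*

$$|E|^2+|\Gamma(E)|^2\le\gamma\langle E,\Gamma(E)\rangle\qquad\text{for all }E. \tag{7}$$

*Then there are $c,\lambda>0$ such that every solution to (3) satisfies $d(\phi(t),\mathcal A)\le ce^{-\lambda t}d(\phi(0),\mathcal A)$ on its domain.*

*Proof.* The identity $\langle[Pz]_\times R,H\rangle=\frac12z^{\mathsf T}K^{-1}z$ holds on all of $\mathcal X$, so

$$g=\langle\Gamma(E),H\rangle+\langle E,\tfrac12E-\dot H\rangle .$$

Since $H$ depends only on $(R,z)$, its derivative does not involve $\Gamma$. Both $H$ and $\frac12E-\dot H$ are linear in $(E,z)$, with coefficients continuous in $(R,q)\in\mathrm{SO}(3)\times\mathcal K_q$. Hence $|H|^2+|\frac12E-\dot H|^2\le\alpha V$ on $\mathcal X$ for some $\alpha>0$.

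Set $L:=\alpha\gamma/2$ and $\beta:=\sqrt{2\alpha}$. The Cauchy–Schwarz inequality and (7) give

$$g\le\sqrt{\gamma D\cdot\alpha V}\le\tfrac12V+LD,\qquad |W|\le\beta V .$$

The function $Y:=(L+\beta+1)V-W$ then satisfies $V\le Y\le(L+2\beta+1)V$ and

$$\dot Y=g-V-(L+\beta+1)D\le-\tfrac12V\le-\frac{Y}{2(L+2\beta+1)} .$$

Thus $Y$ decays exponentially, and it lies between two positive multiples of $d(\cdot,\mathcal A)^2$. ∎

Every linear positive definite $\Gamma$ satisfies (7), including the gains simulated in [4].

## IV. Angular Speed Estimation on $\mathrm{SO}(2)$

For torque-free rotation about a fixed axis, let $S:=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, let $U$ be a compact interval, and let $z$ now denote the angular speed error. The error system in [4, Section IV] is

$$\dot R=\omega SR,\qquad\dot\omega=0,\qquad\dot E=zSR-\Gamma(E),\qquad\dot z=-\kappa\langle E,SR\rangle, \tag{8}$$

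with $(R,\omega,E,z)\in\mathrm{SO}(2)\times U\times\mathbb R^{2\times2}\times\mathbb R$. The next result is [4, Theorem 2].

**Theorem 2.** *Let $\Gamma$ be continuous and positive definite, and let $\kappa>0$. Then the set of states with $E=0$ and $z=0$ is GpAS for (8).*

*Proof.* Take $V:=\frac12|E|^2+\frac{z^2}{2\kappa}$ and $W:=\frac{z}{4\kappa}\langle E,SR\rangle$. Then $\dot V=-\langle E,\Gamma(E)\rangle$. Since $|SR|^2=2$, we have $\dot W=\frac{z^2}{2\kappa}=V$ wherever $E=0$. The sublevel sets of $V$ are compact, and $V$ lies between two positive multiples of the squared distance to the target set. The proof of Theorem 1 uses only these facts and the continuity of $\dot V$ and $\dot W$, so it applies unchanged. ∎

## V. Conclusion

The stability theorem for the observer of [4] was proved under its original assumptions by integrating a single inequality. The key step is a cross term whose derivative equals the Lyapunov function on the set where dissipation vanishes. The argument gives convergence uniformly over bounded initial errors, and the same cross term gives an exponential rate under the sector condition (7). A quantitative analysis of measurement noise based on (6) is left for future work.
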